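# What Transferred Layers Can Do for a Task-Specific Head

Claude

*Autonomous unpublished manuscript*

## Abstract

In deep transfer learning, a large network is frozen and a small head is fitted to each new task. We ask how much of the head's work can be moved into the frozen part. We study this in the factory model of Galanti, Wolf and Hazan, where every task has its own input distribution.

We consider any head that begins with a trainable affine layer of $n$ neurons on at least $n+2$ inputs. In the worst factory, an arbitrary frozen representation is no more useful than a fixed polynomial expansion, up to a change of width. This holds even if the representation is discontinuous and is chosen with full knowledge of the factory.

A dichotomy follows. If the decision rule of the head is semialgebraic, finitely many trainable threshold neurons achieve zero risk. Otherwise, every threshold or ReLU head of fixed size, over every representation of fixed width, has worst-case risk $1/2$. The second case occurs for two sigmoid neurons on four inputs. For sign networks, we show that the optimal risk with $s$ trainable neurons equals the error of randomized parity decision trees of depth $s$.

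## 1 Introduction

A pretrained network is commonly reused by freezing most of it and training a small head. In face recognition, the frozen part describes an image, and each person receives a classifier on top of this description. People differ in their classifiers and also in the distribution of their photographs.

Galanti, Wolf & Hazan (2016) model this situation by a *factory*, which is a distribution over tasks. They split a network into a transfer part and a specific part. Their bounds charge the first part to the source tasks and the second to the target sample, so it pays to enlarge the first and simplify the second. They also point to the comparison of deep and shallow architectures as a major open question for transfer learning.

These bounds compare the learner with the best member of the chosen family. They do not tell us what is lost by simplifying the head. Suppose that all tasks are solved by heads of one architecture. Can additional transferred layers make a linear head sufficient? Can they save a trainable neuron, or allow a different activation function?

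There is reason to expect a positive answer. The transferred layers may compute anything, and when all tasks share an input distribution, a linear head always suffices (Section 5.3). There is also one construction that needs no source data: append all monomials of the head's inputs up to some degree.

Our main theorem states that, in the worst factory, nothing improves on this construction (Theorem 3). It turns a question about all possible representations into a question about polynomials in the $n$ pre-activations of the head. We then obtain the following answers.

- **A smooth activation cannot be traded for a representation.** Tasks labeled by two sigmoid neurons can hold any given ReLU head at chance level, over every representation of a given width (Corollary 1). This is one side of a dichotomy for all decision rules (Theorem 4).
- **The depth of a ReLU or sign head can be traded.** The number of trainable neurons needed is bounded in terms of the width of the first layer alone (Section 5.3).
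- **The number of trainable neurons has an exact price.** For sign networks it is given by parity decision trees. In particular, $s$ neurons cannot in general replace $s+1$ (Theorem 5).

The results concern approximation error, so the lower bounds hold with unlimited source and target data. They are qualitative: the hard factory is finite, but we do not bound its size.

**Table 1: Main notation**

| Symbol | Meaning |
|---|---|
| $d,\ \mathcal D,\ B$ | a task, a factory, a bias |
| $\epsilon_{\mathcal D}(B)$ | the transfer risk of $B$ |
| $n_0,\ n$ | the number of inputs and of first-layer neurons of the original head |
| $G,\ \Omega_G$ | a decision rule and its set of continuity points |
| $\mathcal K_G$ | the class of concepts $G(Wx+b)$ |
| $\mathscr C_{s,R}$ | the biases with $s$ trainable neurons of width $R$ |
| $\mathrm{Rep}_s,\ \mathrm{Poly}_s$ | the worst-case risks of arbitrary and of polynomial features |

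## 2 Background

**Factories and biases** A *task* $d$ is a distribution on $\mathcal X\times\{\pm1\}$, and $\epsilon_d(c)$ is the probability that the classifier $c$ errs on it. A *bias* $B$ is a set of classifiers. Its *transfer risk* in a factory $\mathcal D$ is
$$\epsilon_{\mathcal D}(B)=\mathbb E_{d\sim\mathcal D}\Big[\inf_{c\in B}\epsilon_d(c)\Big].$$
To avoid measurability questions, all tasks and factories have finite support. We set $\operatorname{sign}(0)=1$.

**Decision trees** A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. Let $\mathcal T_{s,r}$ be the class of depth-$s$ decision trees on $\mathbb R^n$ with outputs in $\{\pm1\}$, whose nodes test the signs of polynomials of degree at most $r$. A *parity decision tree* on $\{\pm1\}^n$ queries products of coordinates.

**Multiple recurrence** We use two results from ergodic theory. In both, $S_1,\dots,S_l$ are commuting invertible measure-preserving maps of a probability space $(\Omega,\nu)$.

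**Theorem 1** (Furstenberg & Katznelson, 1978)**.** *If $\nu(E)>0$, then*
$$\liminf_{k\to\infty}\frac1k\sum_{h=1}^k\nu\Big(\bigcap_iS_i^{-h}E\Big)>0.$$
*Consequently, for a fixed finite $Z\subset\mathbb Z^2$, a subset of $[L]^2$ that contains no set $t+eZ$ with $t\in\mathbb Z^2$ and integer $e\ge1$ has size $o(L^2)$.*

**Theorem 2** (Tao, 2008)**.** *For bounded measurable $f_1,\dots,f_l$, the averages $\frac1k\sum_{h=1}^k\prod_if_i\circ S_i^h$ converge in $L^2(\nu)$.*

## 3 Problem setup

### 3.1 The tasks

Let $\mathcal X=\mathbb R^{n_0}$ be the input space of the original head. Its first layer is affine and has $n$ neurons. Everything after this layer is described by a *decision rule* $G:\mathbb R^n\to\{\pm1\}$, on which we make no assumptions. The concepts are
$$\mathcal K_G=\{x\mapsto G(Wx+b):W\in\mathbb R^{n\times n_0},\ b\in\mathbb R^n\}.$$

Let $\Omega_G$ be the open set of points near which $G$ is constant, and assume that it is nonempty.

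**Definition 1** ($G$-factory)**.** *A $G$-task is a task labeled by a concept $G(Wx+b)$ such that $Wx+b\in\Omega_G$ on its support. A $G$-factory is a distribution over $G$-tasks.*

The support condition says that no example lies exactly on the decision boundary.

### 3.2 The learner's biases

The learner may replace the head by a different one and add any frozen computation.

**Definition 2** (Bias with $s$ trainable neurons)**.** *Let $s,R\ge1$. Fix arbitrary maps*
$$\phi_i:\mathcal X\times\{\pm1\}^{i-1}\to\mathbb R^R\quad(i\in[s]),\qquad o:\mathcal X\times\{\pm1\}^s\to\{\pm1\}.$$
*Given weights $w_1,\dots,w_s\in\mathbb R^R$, compute in order*
$$\beta_i=\operatorname{sign}\langle w_i,\phi_i(x,\beta_1,\dots,\beta_{i-1})\rangle$$
*and output $o(x,\beta)$. The classifiers obtained by varying the weights form a bias. The family of all such biases is $\mathscr C_{s,R}$.*

Each of the following classes is contained in a member of $\mathscr C_{s,R}$, with $s$ and $R$ determined by its architecture.

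- Linear classifiers over arbitrary frozen features.
- Sign networks in which an arbitrary set of edges is frozen, as in Galanti et al. (2016). Here $s$ is the number of neurons with a trainable incoming edge.
- Heads over arbitrary frozen features $\phi(x)$ whose decision is semialgebraic in $\phi(x)$ and the trainable parameters.

The last item includes ReLU networks of any depth, polynomial networks and decision forests. To verify it, use the Tarski–Seidenberg theorem to write the decision as a fixed Boolean combination of polynomial inequalities. Each inequality is linear in the monomials of $\phi(x)$.

The *polynomial bias* $B_{s,r}$ is the following special case. The vector $\phi_i(x,\beta_{<i})$ has one block for each value of $\beta_{<i}$. The active block lists the monomials of $x$ of degree at most $r$, and the other blocks are zero. The output is $\beta_s$. This bias has width at most $2^s\binom{n_0+r}{r}$.

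### 3.3 Two risks

The best risk that a representation can guarantee is
$$\mathrm{Rep}_s(G,R)=\sup_{G\text{-factories }\mathcal D}\ \inf_{B\in\mathscr C_{s,R}}\epsilon_{\mathcal D}(B).$$
The bias is chosen after the factory is revealed. We compare this with
$$\mathrm{Poly}_s(G,r)=\sup_\mu\ \inf_{T\in\mathcal T_{s,r}}\mu(T\ne G),$$
where $\mu$ ranges over finitely supported distributions on $\Omega_G$. The second quantity involves a single function and no choice of representation.

## 4 Results for general heads

### 4.1 Learned features vs. polynomial features

**Theorem 3** (Polynomial features are optimal)**.** *Let $G$ be any decision rule and let $n_0\ge n+2$.*

*(a) Every $G$-factory satisfies $\epsilon_{\mathcal D}(B_{s,r})\le\mathrm{Poly}_s(G,r)$.*

*(b) For all $s,R$ and $\epsilon>0$ there is a $G$-factory $\mathcal D$ such that*
$$\forall B\in\mathscr C_{s,R}:\qquad\epsilon_{\mathcal D}(B)\ge\mathrm{Poly}_s(G,2^sR)-\epsilon.$$

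*In particular, for every $s$,*
$$\lim_{R\to\infty}\mathrm{Rep}_s(G,R)=\lim_{r\to\infty}\mathrm{Poly}_s(G,r).$$

Part (a) is a substitution. In part (b) one factory defeats all biases, so random features do not help either.

We outline the proof, which is given in Appendix A. Write $x=(t,y)\in\mathbb R^2\times\mathbb R^n$. A hard task is supported in a thin neighborhood of a random plane $y=a(t)$. Its thickness $\rho$ is random, and its label is $G((y-a(t))/\rho)$. We show that on most such neighborhoods, every linear combination of the features behaves in sign like a polynomial in $y$.

If the features span a space of dimension $r$, their values at any $r+1$ points of a plane satisfy a linear relation. If the coefficients of the relation were the same for all planes, repeated differencing would force the features to be polynomials. We therefore color planes by these coefficients and work on monochromatic grids of planes.

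There are two obstacles. First, features may have wildly different magnitudes at different points, which makes approximate relations uninformative. We normalize them using a short list of reference functions. Second, a bound on the risk requires control of almost all examples, and one monochromatic grid is not enough. We prove an averaging lemma that transfers a bound from monochromatic grids to the whole space, on average over scales.

### 4.2 Zero risk vs. chance

Call $G$ *semialgebraic* if there is a semialgebraic set $S$ such that, for $z\in\Omega_G$, we have $G(z)=1$ exactly when $z\in S$.

**Theorem 4** (Dichotomy)**.** *Let $n_0\ge n+2$.*

1. *If $G$ is semialgebraic, then $\mathrm{Rep}_s(G,R)=0$ for some $s$ and $R$.*
2. *Otherwise, $\mathrm{Rep}_s(G,R)=1/2$ for all $s$ and $R$.*

Thus any uniform advantage over random guessing, obtained with any representation, implies that polynomial features and a finite head solve all tasks exactly.

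## 5 Deep transfer learning

### 5.1 Smooth activations

**Corollary 1.** *Let $n_0\ge4$, and let $G$ be one of the following rules.*

- *$G(z)=\operatorname{sign}(\sigma(z_1)-\sigma(z_2)-\tfrac12)$, where $\sigma$ is the logistic sigmoid.*
- *$G(z)=\operatorname{sign}(z_2-\sigma(z_1))$, where $\sigma$ is continuous and its graph is not semialgebraic. Examples are the sigmoid, tanh, softplus, ELU, SiLU and GELU.*

*For every feature dimension, every ReLU or sign architecture for the head, and every $\epsilon>0$, there is a $G$-factory in which every frozen representation has transfer risk at least $1/2-\epsilon$.*

On four inputs, the first class has ten trainable parameters and constant VC dimension (Karpinski & Macintyre, 1997). Its tasks can therefore be learned from few examples without any transfer. The failure is caused by the choice of activation in the head.

### 5.2 Sign activations

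In a layered sign network, all layers after the first compute a Boolean function $F:\{\pm1\}^n\to\{\pm1\}$. Let $\mathrm{Par}_s(F)$ be the least worst-case error of a randomized depth-$s$ parity decision tree for $F$. By the minimax theorem,
$$\mathrm{Par}_s(F)=\max_\pi\min_T\pi(T\ne F),$$
where $\pi$ is a distribution on $\{\pm1\}^n$ and $T$ is a deterministic parity decision tree of depth $s$.

**Theorem 5.** *Let $G(z)=F(\operatorname{sign}z_1,\dots,\operatorname{sign}z_n)$ and $n_0\ge n+2$. Then $\mathrm{Rep}_s(G,R)\ge\mathrm{Par}_s(F)$ for every $R$. Equality holds for $R\ge2^s\binom{n_0+n}{n}$.*

**Corollary 2.** *For $R$ in this range:*

- *If $F$ is the conjunction of $n>s$ bits, then $2^{-s-1}\le\mathrm{Rep}_s(G,R)\le2^{-s}$.*
- *If $n$ is even and $F$ is the inner product modulo two, then $\mathrm{Rep}_s(G,R)\ge\frac12-2^{s-n/2-1}$.*

### 5.3 Tradeoffs

**Tradeoff between the transferred part and the trainable neurons** For sign networks, the worst-case risk stops decreasing once the representation contains the monomials of degree at most $n$. From then on, only additional trainable neurons help. Some heads need about $n/2$ of them to perform noticeably better than chance.

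**Tradeoff between the transferred part and depth** The rule of a ReLU or sign head is semialgebraic. Every open semialgebraic subset of $\mathbb R^n$ is a union of at most $t(n)$ sets, each defined by $n$ strict polynomial inequalities, where $t(n)$ depends only on $n$ (see Bröcker, 1991). Apply this to the interior of the set $S$ of Section 4.2. By Theorem 3(a), $n\,t(n)$ trainable neurons give zero risk. The depth and size of the original head affect only the degree of the features.

**The role of the input distributions** Suppose that all tasks have the same input distribution and that their concepts lie in a class of VC dimension $v$. The class has an $\epsilon$-cover whose size depends only on $v$ and $\epsilon$. Using the cover as features gives a linear head of risk at most $\epsilon$ (Kamath et al., 2020). For classes of finite VC dimension, our lower bounds therefore rely on the freedom of a factory to vary the input distribution with the task.

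## 6 Related Work

The factory model builds on Baxter (2000). Later work sharpened the sample complexity of learning a shared representation for a given class of heads (Maurer et al., 2016; Tripuraneni et al., 2020; Aliakbarpour et al., 2024). We study the approximation error caused by changing that class. Yosinski et al. (2014) examined experimentally where a network should be cut.

Exact representation by a linear head over arbitrary features is measured by sign-rank (Ben-David et al., 2002; Forster, 2002). It can be unbounded at constant VC dimension (Alon et al., 2016). Approximate versions were studied by Kamath et al. (2020) and Bindua et al. (2026). Bun et al. (2021) showed that sign-rank can grow under intersection, and Bun & Juvekar (2026) showed that the corresponding communication class is not closed under intersection. Hatami et al. (2022) analyzed the limitations of the known lower-bound methods.

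These works correspond to a single trainable neuron. The case $s=1$ of Theorem 5 belongs to the same line of work, and it does not imply their quantitative bounds. Theorems 3 and 4 apply to arbitrary decision rules and to all semialgebraic heads.

The pattern matrix method also converts degree lower bounds into rank lower bounds (Sherstov, 2011; Razborov & Sherstov, 2010). It treats Boolean functions of a growing number of variables. In Theorem 3 the dimension is fixed and the inputs are real.

A standard way to rule out a semialgebraic representation is to show that there are no large monochromatic rectangles (Alon et al., 2005). This cannot give the sigmoid case of Corollary 1, since relations definable in an o-minimal structure also have such rectangles (Basu, 2010). Maass et al. (1991) separated small sigmoid circuits from threshold circuits for a fixed encoding of the input. ReLU networks do approximate smooth functions efficiently (Yarotsky, 2017), but their size grows with the precision. Corollary 1 shows that no encoding of the input removes this dependence.

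Several steps of our proofs are borrowed. Lemma 3 uses a maximum-volume basis. Lemma 5 uses the differencing argument familiar from the Darmois–Skitovich theorem, and Lemma 7 uses Furstenberg's correspondence principle. The proof of Theorem 4 uses the sparsification of majority votes of Moran & Yehudayoff (2016), and an elementary case of the theorem of Marker & Steinhorn (1994). The dominant-monomial argument for Theorem 5 is classical; compare Minsky & Papert (1969) and the fans in Bröcker (1991).

## 7 Conclusions

For heads that begin with a trainable affine layer, we determined what additional transferred layers can achieve in the worst factory. They can supply polynomial features, and up to a change of width they can do no more. This characterizes the heads that can be replaced by piecewise polynomial ones, and gives the exact risk of each budget of trainable neurons for sign networks.

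Three questions remain. The first is to bound the size and numerical precision of the hard factory. The second is whether $n+1$ inputs suffice in Theorem 3. The third is whether a similar theorem holds when the learner's own trainable neurons have smooth activations.

## References

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. Metalearning with very few samples per task. *COLT*, 2024.

Alon, N., Moran, S., and Yehudayoff, A. Sign rank versus VC dimension. *COLT*, 2016.

Alon, N., Pach, J., Pinchasi, R., Radoičić, R., and Sharir, M. Crossing patterns of semi-algebraic sets. *J. Combin. Theory A*, 111, 2005.

Basu, S. Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.*, 100, 2010.

Baxter, J. A model of inductive bias learning. *JAIR*, 12, 2000.

Ben-David, S., Eiron, N., and Simon, H. U. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 3, 2002.

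Bindua, R., Hatami, H., Karimi, H., and Robere, R. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

Bröcker, L. On basic semialgebraic sets. *Expo. Math.*, 9, 1991.

Bun, M. and Juvekar, M. UPP$^{cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

Bun, M., Mande, N., and Thaler, J. Sign-rank can increase under intersection. *ACM Trans. Comput. Theory*, 13, 2021.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 65, 2002.

Furstenberg, H. and Katznelson, Y. An ergodic Szemerédi theorem for commuting transformations. *J. Analyse Math.*, 34, 1978.

Galanti, T., Wolf, L., and Hazan, T. A theoretical framework for deep transfer learning. *Information and Inference*, 5, 2016.

Hatami, H., Hatami, P., Pires, W., Tao, R., and Zhao, R. Lower bound methods for sign-rank and their limitations. *RANDOM*, 2022.

Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

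Karpinski, M. and Macintyre, A. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 54, 1997.

Maass, W., Schnitger, G., and Sontag, E. On the computational power of sigmoid versus Boolean threshold circuits. *FOCS*, 1991.

Marker, D. and Steinhorn, C. Definable types in o-minimal theories. *J. Symbolic Logic*, 59, 1994.

Maurer, A., Pontil, M., and Romera-Paredes, B. The benefit of multitask representation learning. *JMLR*, 17, 2016.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Moran, S. and Yehudayoff, A. Sample compression schemes for VC classes. *J. ACM*, 63, 2016.

Razborov, A. and Sherstov, A. The sign-rank of AC$^0$. *SIAM J. Comput.*, 39, 2010.

Sherstov, A. The pattern matrix method. *SIAM J. Comput.*, 40, 2011.

Tao, T. Norm convergence of multiple ergodic averages for commuting transformations. *Ergodic Theory Dynam. Systems*, 28, 2008.

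Tripuraneni, N., Jordan, M., and Jin, C. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.

Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

Yosinski, J., Clune, J., Bengio, Y., and Lipson, H. How transferable are features in deep neural networks? *NeurIPS*, 2014.

## A Proofs for the claims in Section 4.1

*Theorem 3(a).* Fix a $G$-task, and let $\mu$ be the law of its pre-activation $Wx+b$. Some $T\in\mathcal T_{s,r}$ has $\mu$-error at most $\mathrm{Poly}_s(G,r)$. Add a small positive constant to each polynomial of $T$, so that none vanishes on the support and no answer changes. Replace each last-level polynomial $p$ by $p$, $-p$, $1$ or $-1$, so that the output equals the last answer. The resulting classifier $x\mapsto T(Wx+b)$ belongs to $B_{s,r}$. □

The rest of this appendix proves part (b). We may take $n_0=n+2$, setting any other inputs to zero. Fix $s,R$ and $\epsilon\in(0,1)$, and put
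$$r=2^sR,\qquad q=r!,\qquad D=3n.$$
We prove the bound with a loss of $O(2^s\epsilon)$, which suffices. Distances are in the maximum norm.

### A.1 The hard factory

A *box distribution* is a finite mixture of uniform distributions on boxes $u+(0,1]^n$, with $u\in\mathbb Z^n$, such that $G$ is constant on a neighborhood of each $u+[0,2]^n$. Rescaling the argument of $G$ changes neither the $G$-tasks nor $\mathrm{Poly}_s(G,r)$.

**Lemma 1.** *After such a rescaling, there is a box distribution $\mu$ with*
$$\theta:=\inf_{T\in\mathcal T_{s,r}}\mu(T\ne G)\ge\mathrm{Poly}_s(G,r)-2\epsilon.$$

*Proof.* Take a finitely supported $\mu_0$ within $\epsilon$ of the supremum. Choose $\lambda>0$ such that $G$ is constant within distance $3\lambda$ of each atom. Add to a sample of $\mu_0$ an independent uniform vector in $(0,\lambda]^n$. This preserves its label. Since $\mathcal T_{s,r}$ is invariant under translations, the optimal error does not decrease.

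Now round the corner of each resulting cube down to $(\lambda/k)\mathbb Z^n$, for an integer $k\ge n/\epsilon$. This changes the distribution by at most $\epsilon$ in total variation. Rescale by $k/\lambda$. □

Fix this $\mu$, and an integer $H\ge1$ such that it is supported in $[-H,H]^n$. For a translate $\Lambda$ of $\lambda\mathbb Z^n$, let $\mu_\Lambda$ be the distribution on $\Lambda$ proportional to the density of $\mu$.

**Lemma 2.** *There is $\lambda_0>0$ such that the following hold for all $\lambda\le\lambda_0$.*

*(i) The sums of the density of $\mu$ over any two translates of $\lambda\mathbb Z^n$ differ by a factor of at most $2$.*

*(ii) Let $T\in\mathcal T_{s,r}$ have nonzero polynomials at all nodes. With $\mu_\Lambda$-probability at least $\theta-\epsilon$, none of these polynomials vanishes and $T\ne G$.*

*Proof.* Each box contains between $(1/\lambda-1)^n$ and $(1/\lambda+1)^n$ points of $\Lambda$. This gives (i), and shows that the weights of the boxes converge uniformly to their weights under $\mu$.

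The event in (ii) has $\mu$-probability at least $\theta$, since the zero sets are null. Inside a box, it meets every axis-parallel line in at most $2^{s+1}r$ intervals or points. Replace the continuous coordinates by discrete ones, one at a time. The probability of the event within the box changes by $O(n2^sr\lambda)$ in total, uniformly in $T$ and $\Lambda$. □

The factory has integer parameters $A\ge2$, $L$ and $K$, which are fixed in Section A.5. We call the elements of $[L]^2$ *columns*. A *plane* is an affine map $a:\mathbb R^2\to\mathbb R^n$ with integer coefficients, identified with a vector in $\mathbb Z^D$. Its point in column $t$ is
$$x_a(t)=(t,a(t)).$$
Let $Q=\{0,\dots,2^K-1\}^D$ and $\rho_j=2^jL!\,A$.

A *displacement at scale $j$* is a random plane $v(t)=\xi t+\zeta$. The matrix $\xi$ is uniform in $\{0,\dots,2^j-1\}^{n\times2}$. Independently, $\zeta=\lceil\rho_jz\rceil$ coordinatewise, with $z\sim\mu$. Every value of $v$ has probability at most $2^{-jD}$, and $\|v\|_\infty\le H\rho_j$.

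The factory $\mathcal D$ selects $a\in Q$ and $j\in\{0,\dots,K-1\}$ uniformly. The task $(a,j)$ draws a uniform column $t$ and an independent displacement $v$ at scale $j$. It returns the point $x_{a+v}(t)$, labeled by the concept
$$(t,y)\mapsto G\big((y-a(t))/\rho_j\big).$$
The coordinates of $\xi t/\rho_j$ lie in $[0,1)$. Hence this is a $G$-task, and the label equals $G(\zeta/\rho_j)$.

### A.2 Reference functions

Fix $B\in\mathscr C_{s,R}$. Let $X$ be the finite set of points $x_a(t)$ with $a\in Q$ and $t\in[L]^2$. Let $V$ be the space of functions on $X$ spanned by $1$ and by all coordinates of all maps $\phi_i(\cdot,\beta_{<i})$. Then $\dim V\le r$. Let $V^\times$ be the set of functions in $V$ that have no zero.

For each task, fix an optimal classifier in $B$. Its *head functions* are the $2^s-1$ functions $\langle w_i,\phi_i(\cdot,\beta_{<i})\rangle$. After adding a small positive constant, they belong to $V^\times$ and have the same signs as before.

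**Lemma 3.** *One can assign to each $a\in Q$ and $f\in V^\times$ a map $\tau_{f,a}:[L]^2\to[L]^2$ with at most $r$ values, called a type, with the following property. If $\tau_{f,a}=\tau_{g,a}=\tau$, then for every column $t$,*
$$r^{-1}|f/g|\big(x_a(\tau(t))\big)\le|f/g|\big(x_a(t)\big)\le r\,|f/g|\big(x_a(\tau(t))\big).$$

*Proof.* Let $e_t$ be evaluation at $x_a(t)$, viewed as a functional on $V$, and write $f_t=e_t(f)$. Among the vectors $e_t/f_t$, choose a basis of their span with maximum volume. Let $I$ be its index set, and write $e_t=\sum_{i\in I}c_{ti}e_i$.

By Cramer's rule, $|c_{ti}f_i/f_t|\le1$. Also $\sum_ic_{ti}f_i/f_t=1$. So we can choose $i=\tau(t)\in I$ with
$$1/r\le|c_{ti}f_i/f_t|\le1.$$
Necessarily $\tau(t)=t$ for $t\in I$. Thus $\tau$ determines $I$, and hence the coefficients $c_{ti}$. If $g$ has the same type, it satisfies the same inequalities with the same coefficients. Divide the two. □

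A list of functions *covers $f$ at $a$* if one of its members has the same type as $f$ at $a$. There are at most $\Theta=(L^2)^{L^2}$ types.

**Lemma 4.** *For every $\delta>0$, one can assign to each dyadic cube $P\subseteq Q$ a list $\mathcal G(P)$ of functions in $V^\times$ such that:*

1. *The list of a cube is an initial segment of the lists of its dyadic subcubes.*
2. *Every $f\in V^\times$ is covered by $\mathcal G(P)$ at all but $\delta|P|$ planes of $P$.*
3. *The average length of $\mathcal G(\{a\})$ over $a\in Q$ is at most $\Theta/\delta$.*

*Proof.* Process the cubes from largest to smallest. Each starts with the list of its parent, and $Q$ starts with the empty list. While some $f$ violates property 2, append it.

An addition at $P$ lengthens the lists of $|P|$ planes and gives a new type to more than $\delta|P|$ of them. Each plane receives a new type at most $\Theta$ times. So the process terminates, and the total length of the singleton lists is at most $\Theta|Q|/\delta$. □

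Given an integer $J$ and $\eta>0$, we color $Q$ as follows. Let $g_1,g_2,\dots$ be the list $\mathcal G(\{a\})$, truncated after $J$ entries. The color of $a$ records the length of this list and the following data.

**(C1)** For all indices $k,k'$ and columns $t,t'$, whether
$$|g_k/g_{k'}|(x_a(t))\le|g_k/g_{k'}|(x_a(t')).$$

**(C2)** For every $k$ and every set $I$ of $r+1$ columns, a vector $\kappa\in\mathbb R^I$ rounded down to $\eta\mathbb Z^I$. Before rounding, $\kappa$ is chosen with $\|\kappa\|_\infty=1$ and
$$\forall f\in V:\qquad\sum_{t\in I}\kappa_t\frac{f(x_a(t))}{|g_k(x_a(t))|}=0.$$
Such a vector exists because $\dim V\le r$.

**(C3)** The outputs $o(x_a(t),\beta)$ for all $t$ and $\beta$.

The number of colors is bounded in terms of $s,r,L,J,\eta$. The bound does not depend on $K$ or $B$.

### A.3 Polynomial structure on monochromatic grids

We first solve the functional equation that (C2) will produce.

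**Lemma 5.** *Let $Y'=\{0,\dots,M'-1\}^n$ with $M'\ge4qr^4$. There is $\eta'>0$ with the following property. Let $F_0,\dots,F_r:Y'\to[-r,r]$ satisfy $\max|F_i|\ge1/r$ for each $i$, and let $\|\kappa\|_\infty=1$. Suppose that*
$$\Big|\sum_{i=0}^r\kappa_iF_i(\gamma(i))\Big|\le\eta'\tag{1}$$
*for every polynomial map $\gamma:\mathbb Z\to\mathbb Z^n$ of degree at most two, with integer coefficients and with $\gamma(0),\dots,\gamma(r)\in Y'$.*

*Then there are an index $i$, a residue class of $Y'$ modulo $q$, and a nonzero polynomial $p$ of degree less than $r$, such that $F_ip\ge0$ on that class.*

*Proof.* First suppose that (1) holds with right side zero. Choose $i_0$ with $|\kappa_{i_0}|=1$. For each $i\ne i_0$, choose a standard basis vector $u_i$. Take any $y$ such that $y+q\sum_{i\in I}u_i\in Y'$ for all $I\subseteq\{0,\dots,r\}\setminus\{i_0\}$.

Let $\varsigma_k=1$ if $y_k<M'/2$, and $\varsigma_k=-1$ otherwise. Define
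$$\gamma_I(x)=y+qr^2(x-i_0)^2\varsigma+\sum_{i\in I}q\,\frac{x-i}{i_0-i}\,u_i.$$
Its coefficients are integers because $q=r!$, and $\gamma_I(i_0)\in Y'$ by assumption. At any other $x\in\{0,\dots,r\}$, the last sum has norm at most $qr^2$. So coordinate $k$ moves from $y_k$ in direction $\varsigma_k$ by an amount in $[0,2qr^4]$. Hence $\gamma_I(x)\in Y'$.

Sum the equations for the maps $\gamma_I$ with signs $(-1)^{|I|}$. For $i\ne i_0$, the value $\gamma_I(i)$ does not depend on whether $i\in I$, so the terms involving $F_i$ cancel. We obtain
$$\sum_I(-1)^{|I|}F_{i_0}\Big(y+q\sum_{i\in I}u_i\Big)=0.$$
Thus all $r$-fold coordinate differences of $F_{i_0}$ with step $q$ vanish wherever they are defined. By Newton's interpolation formula, $F_{i_0}$ equals a polynomial of degree less than $r$ on each residue class modulo $q$. On some class this polynomial is nonzero.

Now suppose that there are counterexamples with $\eta'\to0$. Along a subsequence, their functions and their vectors $\kappa$ converge. The limit satisfies the exact equations, so some limit function equals a nonzero polynomial $p$ of degree less than $r$ on a residue class. The class is finite. Hence, far enough along the subsequence, the corresponding function has the sign of $p$ at every point of the class where $p\ne0$. This is a contradiction. □

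Fix $m$ with $(1-q^{-n})^m\le\epsilon$. Let $M\ge4q^mr^4$ be a multiple of $q^m$, and put $Y=\{0,\dots,M-1\}^n$.

A *grid* of step $h$ is a set $\Gamma=a+h\{0,\dots,N-1\}^D\subseteq Q$. A *stack* in $\Gamma$ is a family of parallel planes
$$a_y(t)=a_0(t)+hL!\,y,\qquad y\in Y.$$
It has *margin* $N_0$ if $a_0+hu\in\Gamma$ for all $u\in\mathbb Z^D$ with $\|u\|_\infty\le N_0$.

Write $x(t,y)=x_{a_y}(t)$. We say that $f$ is *tame* on $(t,Z)$, where $Z\subseteq Y$, if some nonzero polynomial $p$ of degree less than $r$ satisfies
$$f(x(t,y))\,p(y)\ge0\qquad\text{for all }y\in Z.$$
Tameness passes to subsets of $Z$.

**Lemma 6.** *There are $L,\eta,N_0$, depending only on $n,r,m,M,\epsilon$, for which the following holds. Let $P$ be a dyadic cube with $|\mathcal G(P)|\le J$, and let $\Gamma\subseteq P$ be a monochromatic grid. Suppose that $\mathcal G(P)$ covers $f\in V^\times$ at every plane of a stack of margin $N_0$ in $\Gamma$.*

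*Then, for all but $\epsilon L^2$ columns $t$, the function $f$ is tame on $(t,Z)$ for all but an $\epsilon$ fraction of the residue classes $Z$ of $Y$ modulo $q^m$.*

*Proof.* We use finitely many auxiliary planes $a_0+hu$, with $u$ in a set that depends only on $n,r,M,L$. After $L$ is chosen, take $N_0$ large enough to include them. By Lemma 4, each member of $\mathcal G(P)$ has the same index in the lists of all planes of $\Gamma$.

*Step 1: comparable reference functions.* For each $y$, choose $g_y\in\mathcal G(P)$ with the same type $\tau_y$ as $f$ at $a_y$. For every column $t$, define a positive function on $X$ by
$$E_{y,t}=|f/g_y|\big(x(\tau_y(t),y)\big)\cdot|g_y|.$$
These functions form a set $\mathcal E$ of size at most $rM^n$, a bound independent of $L$. By Lemma 3,
$$E_{y,t}/r\le|f|\le rE_{y,t}\quad\text{at the point }x(t,y).\tag{2}$$

Say that a pair $E,E'\in\mathcal E$ *splits* a column $t$ if $E-E'$ takes both positive and negative values on $\{x(t,y):y\in Y\}$. We claim that a pair splits at most one column.

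Let $t\ne t'$, say $t_k\ne t'_k$. For any $y,y'\in Y$, the auxiliary plane
$$w\mapsto a_0(w)+hL!\Big(y+(y'-y)\frac{w_k-t_k}{t'_k-t_k}\Big)$$
passes through $x(t,y)$ and $x(t',y')$. By (C1), the comparison between $E/E'$ at these two points has the same outcome for all $y,y'$. So the values of $E/E'$ on one column are all at most its values on the other. This proves the claim.

Discard the at most $(rM^n)^2$ split columns. On each remaining column, any two members of $\mathcal E$ are pointwise comparable.

*Step 2: one tame subclass.* Fix a residue class $Z$ of $Y$ modulo $q^l$, with $0\le l<m$. Label each remaining column $t$ by a member $E$ of $\{E_{y,t}:y\in Z\}$ that is largest on that column. By (2),
$$1/r\le\max_{y\in Z}|f/E|(x(t,y))\le r.\tag{3}$$
Call $t$ *bad for $Z$* if $f$ is not tame on $(t,Z')$ for any class $Z'\subset Z$ modulo $q^{l+1}$.

Suppose that the columns $t_i=t_0+e(i,i^2)$, for $0\le i\le r$ and an integer $e\ge1$, are all bad for $Z$ and have the same label $E$. Put $F_i(y)=(f/E)(x(t_i,y))$. Let $\gamma(i)=\gamma_0+\gamma_1i+\gamma_2i^2$ have integer coefficients, with $\gamma(0),\dots,\gamma(r)\in Z$. Since $e$ divides $L!$, the map
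$$w\mapsto a_0(w)+hL!\Big(\gamma_0+\gamma_1\frac{(w-t_0)_1}{e}+\gamma_2\frac{(w-t_0)_2}{e}\Big)$$
is an auxiliary plane. It passes through all the points $x(t_i,\gamma(i))$.

The label $E$ is a constant multiple of $|g|$ for some $g\in\mathcal G(P)$. Let $\kappa$ be the unrounded vector in (C2) for $a_0$, $g$ and these columns. The corresponding vector of the auxiliary plane is within $\eta$ of $\kappa$. Therefore
$$\Big|\sum_i\kappa_iF_i(\gamma(i))\Big|\le\eta r(r+1).$$

Identify $Z$ with $\{0,\dots,M/q^l-1\}^n$, and choose $\eta$ small enough that Lemma 5 applies for every $l<m$. Its other hypotheses hold by (3). It shows that some $t_i$ is not bad, a contradiction.

By Theorem 1, the bad columns for a given class and label number $o(L^2)$. There are at most $mM^n$ classes and $rM^n$ labels. For large $L$, all but $\epsilon L^2$ columns are therefore neither split nor bad for any class.

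*Step 3: iteration.* In such a column, each class modulo $q^l$ with $l<m$ has a tame subclass among its $q^n$ subclasses modulo $q^{l+1}$. Hence at most a fraction $(1-q^{-n})^m\le\epsilon$ of the classes modulo $q^m$ are not tame. □

### A.4 From monochromatic grids to averages

**Lemma 7.** *Fix $D,N$, a number of colors $C$, a bound $b$, a real $\vartheta$, and $\epsilon>0$. The following holds for all sufficiently large $K$. Let $\chi:Q\to[C]$ and $\psi_0,\dots,\psi_{K-1}:Q\to[0,b]$. Suppose that $\psi_j$ has average at least $\vartheta$ on every monochromatic grid with step in $(2^j,2^{j+1}]$. Then*
$$\frac1K\sum_j\mathbb E_{a\in Q}[\psi_j(a)]\ge\vartheta-\epsilon.$$

*Proof.* Take counterexamples with $K\to\infty$. Extend $\chi$ by the color $1$ and the functions $\psi_j$ by zero wherever they are undefined. Choose $i\in\{0,\dots,K-1\}$ and $a\in Q$ uniformly, and form the array
$$\Big(\chi(a+2^iu),\ \big(\psi_{i+j}(a+2^iu)\big)_{j\ge0}\Big)_{u\in\mathbb Z^D}.$$
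It is a random element of the compact space $\Omega=([C]\times[0,b]^{\mathbb N})^{\mathbb Z^D}$. Let $\nu$ be a subsequential weak limit of its laws. Denote the shifts by $S^u$, and the $j$-th real coordinate at the origin by $\Psi_j$.

Since $K-i\to\infty$ in probability, boundary effects vanish. The limit has three properties.

- The measure $\nu$ is shift invariant.
- $\int\Psi_j\,d\nu\le\vartheta-\epsilon$ for every $j$.
- For every $j$ and every integer $h\in(2^j,2^{j+1}]$, almost surely: if the sites $hu$ with $u\in\{0,\dots,N-1\}^D$ have the same color, then $N^{-D}\sum_u\Psi_j\circ S^{hu}\ge\vartheta$.

The third property passes to the limit because it defines a closed set whose probability tends to one.

Along a subsequence, $\Psi_j$ converges weakly in $L^2(\nu)$ to some $\Psi$ with $\int\Psi\,d\nu\le\vartheta-\epsilon$. So there is a set $E$ of positive measure on which $\Psi\le\vartheta-\epsilon$ and the color of the origin is constant. With $u,u'$ ranging over $\{0,\dots,N-1\}^D$, define
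$$\Phi_{u,j}=2^{-j}\sum_{2^j<h\le2^{j+1}}\ \prod_{u'}1_E\circ S^{h(u'-u)}.$$
By Theorem 2, $\Phi_{u,j}$ converges in $L^2$ to a function $\Phi_u\ge0$. This function vanishes outside $E$, because of the factor $u'=u$. Its integral $\alpha$ does not depend on $u$ by shift invariance, and $\alpha>0$ by Theorem 1.

Integrate the third property over $\bigcap_{u'}S^{-hu'}E$ and average over $h$. Shift invariance gives
$$N^{-D}\sum_u\int\Psi_j\Phi_{u,j}\,d\nu\ge\vartheta\int\Phi_{0,j}\,d\nu.$$
On the left, one factor converges weakly and the other in norm. In the limit, the left side is at most $(\vartheta-\epsilon)\alpha$ and the right side is $\vartheta\alpha$. This is a contradiction. □

### A.5 Proof of Theorem 3(b)

**Parameters** We have fixed $r,q,\mu,H,\lambda_0$ and $m$. Choose the remaining parameters in the following order. None depends on $B$.

1. An integer $A\ge2$ with $2q^m/A\le\lambda_0$.
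2. A multiple $M$ of $q^m$ with $M\ge\max(4q^mr^4,\ 4nHA/\epsilon)$.
3. $L,\eta,N_0$ from Lemma 6.
4. $N\ge L!M$ such that disjoint stacks of margin $N_0$ cover at least a $1-\epsilon$ fraction of a grid. This is possible because translates of $\{0\}\times L!Y$ tile $\mathbb Z^D$.
5. An integer $\ell$ with $4DN2^{-\ell}\le\epsilon M^{-n}/3$.
6. $\delta=\epsilon M^{-n}2^{-\ell D-s}$, and an integer $J\ge3\Theta M^n/(\delta\epsilon)$.
7. $K\ge3\ell M^n/\epsilon$, large enough for Lemma 7 with the number of colors of Section A.2 and with
$$b=1+M^n+M^n2^{\ell D},\qquad\vartheta=\theta-(3+3\cdot2^s)\epsilon.$$

**Local error** For $a\in Q$, draw a displacement $v$ at scale $j$ and a uniform column $t$. Let $e_j(a)$ be the probability that $a-v\in Q$ and that the chosen classifier of the task $(a-v,j)$ errs at $x_a(t)$. A change of variables gives
$$\epsilon_{\mathcal D}(B)\ge\mathbb E_{j,a}[e_j(a)].\tag{4}$$

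For $j+\ell\le K$, let $P_j(a)$ be the dyadic cube of side $2^{j+\ell}$ that contains $a$. Call $(a,j)$ *exceptional* if one of the following holds:

- $j+\ell>K$;
- $a$ is within distance $N2^{j+1}$ of $\mathbb Z^D\setminus P_j(a)$;
- $|\mathcal G(\{a\})|>J$.

The fraction of exceptional pairs is at most
$$\ell/K+4DN2^{-\ell}+\Theta/(\delta J)\le\epsilon M^{-n}.$$

Let $U_j(a)$ count the planes $a^*\in P_j(a)$ such that some head function of the task $(a^*,j)$ is not covered at $a$ by $\mathcal G(P_j(a))$. Set $U_j=0$ if $j+\ell>K$. By Lemma 4, the average of $U_j$ is at most $2^{(j+\ell)D}2^s\delta$. Define
$$\psi_j(a)=e_j(a)+M^n1[(a,j)\text{ is exceptional}]+M^n2^{-jD}U_j(a).$$
Then $0\le\psi_j\le b$, and
$$\mathbb E_{j,a}[\psi_j(a)]\le\mathbb E_{j,a}[e_j(a)]+2\epsilon.\tag{5}$$

**The error on a stack** Let $\Gamma$ be a monochromatic grid with step $h\in(2^j,2^{j+1}]$, and let $(a_y)_{y\in Y}$ be a stack of margin $N_0$ in it. We claim that
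$$\mathbb E_{y\in Y}[\psi_j(a_y)]\ge\theta-(2+3\cdot2^s)\epsilon.\tag{6}$$
If some $(a_y,j)$ is exceptional, the left side is at least $1$. Otherwise $\Gamma\subseteq P:=P_j(a_0)$ and $|\mathcal G(P)|\le J$.

Draw independently a uniform $y\in Y$, a uniform column $t$, and a displacement $v=(\xi,\zeta)$ at scale $j$. Put
$$a^*=a_y-v,\qquad h'=hL!,\qquad\zeta_0=\zeta-h'y.$$
Since $\|v\|_\infty\le H\rho_j\le N2^j$, we have $a^*\in P$. Also $a^*=a_0-(\xi,\zeta_0)$, so knowing $a^*$ is the same as knowing $(\xi,\zeta_0)$. The average of $e_j$ over the stack is the probability that the classifier of $(a^*,j)$ errs at $x(t,y)$.

Given $a^*$, the law of $y$ on $Y$ is proportional to the density of $\mu$ at
$$z(y)=(\zeta_0+h'y)/\rho_j.$$
The correct label is $G(z(y))$. Let $Z$ be the residue class of $y$ modulo $q^m$. We bound the probabilities of three unwanted events.

*The stack truncates the support.* Call $a^*$ *interior* if every $y'\in\mathbb Z^n$ for which $z(y')$ has positive density lies in $Y$. Since $h'/\rho_j>1/A$, every such $y'$ is at distance less than $2HA$ from $y$. So $a^*$ fails to be interior with probability at most $4nHA/M\le\epsilon$.

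*A head function is not covered.* Call $a^*$ *covered* if $\mathcal G(P)$ covers all its head functions at all planes of the stack. Each value of $a^*$ has probability at most $2^{-jD}$. So $a^*$ fails to be covered with probability at most $\sum_{y'\in Y}2^{-jD}U_j(a_{y'})$. This is the stack average of the last term of $\psi_j$.

*A head function is not tame.* Condition on an interior and covered $a^*$. The column $t$ is uniform and independent of $Z$. The lattices corresponding to the different classes $Z$ have mesh
$$q^mh'/\rho_j\le2q^m/A\le\lambda_0.$$
By Lemma 2(i), each class has at most twice its uniform probability. By Lemma 6, some head function fails to be tame on $(t,Z)$ with probability at most $3\cdot2^s\epsilon$.

Now condition on values of $(a^*,t,Z)$ for which none of these events occurs. Then $z(y)$ has law $\mu_\Lambda$ for a lattice translate $\Lambda$ of mesh at most $\lambda_0$. Tameness gives a nonzero polynomial for each head function, which we express in the variable $z$. By (C3), the outputs $o(x(t,y),\beta)$ do not depend on $y$.

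These polynomials and outputs define a tree $T\in\mathcal T_{s,r}$. Whenever none of the polynomials vanishes, the classifier returns $T(z(y))$. By Lemma 2(ii), it errs with conditional probability at least $\theta-\epsilon$. Subtracting the probabilities of the three events proves (6).

**Conclusion** The stacks cover at least a $1-\epsilon$ fraction of $\Gamma$, and $\psi_j\ge0$. So $\psi_j$ has average at least $\vartheta$ on $\Gamma$. Lemma 7, together with (4), (5) and Lemma 1, gives
$$\epsilon_{\mathcal D}(B)\ge\vartheta-3\epsilon\ge\mathrm{Poly}_s(G,r)-(8+3\cdot2^s)\epsilon.$$
The factory does not depend on $B$. This proves Theorem 3. □

## B Proofs for the claims in Section 4.2

*Theorem 4.* A semialgebraic set is decided by a finite polynomial tree, so the first statement follows from Theorem 3(a).

One of the two constant classifiers has risk at most $1/2$ in any factory. Hence $\mathrm{Rep}_s(G,R)\le1/2$. Suppose that the inequality is strict for some $s,R$. By Theorem 3(b), there are $r$ and $\gamma>0$ with $\mathrm{Poly}_s(G,r)\le1/2-\gamma$. We show that $G$ is semialgebraic.

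Let $Z\subset\Omega_G$ be finite. By the minimax theorem, some distribution on $\mathcal T_{s,r}$ errs with probability at most $1/2-\gamma$ at each $z\in Z$.

Consider the sets $\{T:T(z)\ne G(z)\}$, indexed by $z$. Each is a Boolean combination of $2^s-1$ halfspaces in the coefficients of $T$ and of its $2^s$ leaf labels. Their VC dimension is therefore bounded in terms of $n,s,r$. By the Vapnik–Chervonenkis uniform convergence theorem, there are $k$ trees of which fewer than half err at each $z\in Z$, where $k$ depends only on $n,s,r,\gamma$. Their majority vote is a tree $T_Z\in\mathcal T_{sk,r}$ that equals $G$ on $Z$.

Take an ultrafilter on the finite subsets of $\Omega_G$ that contains $\{Z:z\in Z\}$ for every $z\in\Omega_G$. Below, "almost all" refers to this ultrafilter. The leaf labels of $T_Z$ are the same for almost all $Z$. The pointwise ultralimit of $T_Z$ equals $G$ on $\Omega_G$. It remains to show that, for the polynomials $p_Z$ at any fixed node, the set
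$$S(p)=\{z\in\mathbb R^n:p_Z(z)\ge0\text{ for almost all }Z\}$$
is semialgebraic.

We use induction on the dimension of a linear space that contains the $p_Z$. If $p_Z=0$ for almost all $Z$, then $S(p)=\mathbb R^n$. Otherwise, normalize their coefficient vectors to Euclidean length one, and let $p_*$ be the ultralimit. Let $p'_Z$ be the component of $p_Z$ orthogonal to $p_*$. Then
$$S(p)=\{p_*>0\}\cup\big(\{p_*=0\}\cap S(p')\big).$$
The polynomials $p'_Z$ lie in a space of smaller dimension, which completes the induction. □

## C Proofs for the claims in Section 5

*Corollary 1.* In both cases, $\Omega_G$ is the complement of a curve, and both labels occur off the curve in every neighborhood of each of its points. If $G$ were semialgebraic, this curve would be the boundary of a semialgebraic set, and hence semialgebraic.

A semialgebraic function that tends to a finite limit at $-\infty$ is either eventually constant, or differs from its limit by at least an inverse power of $|z|$ near $-\infty$.

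For the first rule, the curve is $z_1=\sigma^{-1}(\frac12+\sigma(z_2))$ with $z_2<0$. This function is positive and tends to zero exponentially as $z_2\to-\infty$. For the second rule, the curve is the graph of $\sigma$. Each listed activation approaches its limit at $-\infty$ faster than any inverse power, without being eventually constant.

So $G$ is not semialgebraic. Apply Theorem 4, with $s$ and $R$ determined by the architecture as in Section 3.2. □

*Theorem 5.* On a finite set, and for small $\lambda>0$,
$$\prod_{i\in I}\operatorname{sign}z_i=\operatorname{sign}\prod_{i\in I}(z_i+\lambda).$$
Hence $\mathrm{Poly}_s(G,n)\le\mathrm{Par}_s(F)$. By Theorem 3, it suffices to prove that $\mathrm{Poly}_s(G,r)\ge\mathrm{Par}_s(F)$ for every $r$.

Let $\pi$ attain $\mathrm{Par}_s(F)$, and put $b=\binom{n+r}{r}$. Draw $\beta\sim\pi$ and, independently, $k$ uniformly from $[k_0]^n$. Set
$$z_i=\beta_i(4b^2)^{k_i}.$$
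All these points lie in $\Omega_G$.

Consider two distinct nonzero terms of a polynomial of degree at most $r$. The ratio of their magnitudes does not depend on $\beta$. Their exponents differ in some coordinate $i$. Given the other coordinates of $k$, the ratio lies in $(1/(2b),2b)$ for at most one value of $k_i$.

Fix $T\in\mathcal T_{s,r}$. With probability at least $1-2^sb^2/k_0$ over $k$, every nonzero polynomial of $T$ has one term whose magnitude exceeds the sum of the magnitudes of the others. Its sign is then a signed product of coordinates of $\beta$. For such $k$, the tree $T$ is a parity decision tree in $\beta$, and it errs with probability at least $\mathrm{Par}_s(F)$. Let $k_0\to\infty$. □

*Corollary 2.* For the conjunction, query $s$ independent uniformly random products, and accept if all equal $1$. This errs with probability at most $2^{-s}$.

For the lower bound, draw $s+1$ coordinates uniformly and set the others to $1$. The inputs that reach the same leaf as the all-ones input form an affine subspace with at least two points. The tree errs on at least one of them, and each has probability $2^{-s-1}$.

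All Fourier coefficients of the inner product have magnitude $2^{-n/2}$. A depth-$s$ parity decision tree is a signed sum of at most $2^s$ indicators of affine subspaces, each of Fourier $\ell_1$-norm one. Its correlation with $F$ under the uniform distribution is therefore at most $2^{s-n/2}$. Both claims now follow from Theorem 5. □
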